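# Tight Bounds for ε-Nets, with Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write $f_d(\varepsilon)$ for the number of points needed, in the worst case, to form an ε-net in a range space of Vapnik–Chervonenkis dimension $d$. Komlós, Pach, and Woeginger proved that, for fixed $d\ge 2$ and $\varepsilon\to0$, the ratio of $f_d(\varepsilon)$ to $(1/\varepsilon)\log(1/\varepsilon)$ lies asymptotically between $d-2+2/(d+2)$ and $d$. We give short, self-contained proofs of both bounds. The lower bound needs no estimate of shattering probabilities, and the upper bound needs no second sample. A further use of the same argument closes the gap:

$$\lim_{\varepsilon\to0}\frac{f_d(\varepsilon)}{(1/\varepsilon)\log(1/\varepsilon)}=d-1 .$$

## 1. Introduction

Haussler and Welzl [7] discovered that all large members of a set system of bounded dimension can be pierced by a few points. The main theorem of Komlós, Pach, and Woeginger [9] says, almost exactly, how many points are needed. The purpose of this paper is to prove that theorem more simply.

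We use the standard terminology. A *range space* $(X,R)$ consists of a set $X$ of *points* and a family $R$ of subsets of $X$, the *ranges*. A set $A\subseteq X$ is *shattered* if each of its subsets has the form $A\cap r$ with $r\in R$. The *VC-dimension* is the supremum of the sizes of the shattered sets.

Let $\mu$ be a probability measure on $X$. An *ε-net* is a set of points meeting every range of measure greater than ε. When $X$ is finite and no measure is named, $\mu$ is uniform. As is customary, the ranges and the events defined from them below are assumed measurable. This is no restriction for finite spaces.

Let $f_d(\varepsilon)$ be the least $f$ such that an ε-net of at most $f$ points exists whenever the VC-dimension is at most $d$. Throughout, logarithms are natural and

$$L=\log(1/\varepsilon).$$

Asymptotic notation refers to $\varepsilon\to 0$, with constants depending only on $d$.

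**Proposition** (Komlós, Pach, and Woeginger [9]). *For every $d\ge2$,*

$$d-2+\frac{2}{d+2}\le\liminf_{\varepsilon\to0}\frac{f_d(\varepsilon)}{L/\varepsilon}\le\limsup_{\varepsilon\to0}\frac{f_d(\varepsilon)}{L/\varepsilon}\le d .$$

**Example** (compare [2]). Take $n=\lceil d/\varepsilon\rceil-1$ points, and let all $d$-element sets be ranges. An ε-net may omit only $d-1$ points. By the coupon collector's theorem, random sampling needs $(1+o(1))\,n\log n=(d+o(1))L/\varepsilon$ draws to produce one. So a random sample alone cannot improve on the constant $d$.

The first lower bound of order $L/\varepsilon$ is due to Pach and Woeginger [14]. Geometric examples were found by Pach and Tardos [13] and, following work of Alon [1], by Hoshen and Samotij [8]. These results concern the order of magnitude and do not give the constant in the Proposition. That constant is obtained in [9] by choosing ranges at random and balancing two probabilities: that some $(d+1)$-set is shattered, and that some small set is a net.

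We keep the random ranges and the union bound over nets, but throw away any range that shares $d$ points with an earlier one. The dimension is then at most $d$ automatically, and the constant rises to $d-1$. That small intersections force small dimension is well known, and the case $d=2$ appears in [8]. Building a family of nearly disjoint sets one at a time, so as to defeat every candidate, is in the spirit of the construction by Erdős and Lovász [5] of hypergraphs of large chromatic number.

The upper bounds in [7], [3], and [9], and the textbook proof in [12, Chapter 15], use the double sampling of Vapnik and Chervonenkis [18]. To reach the constant $d$, one draws a second, much longer sample, uses a bound on the median of the binomial distribution, conditions on the pooled sample, estimates a hypergeometric probability, and tunes the length of the second sample. The alternative proof through ε-approximations loses the constant, see [11].

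We replace all these steps by counting the expected number of ways in which the ranges cut the sample itself. The closest argument known to us is the "factorial ghost identity" used by Hanneke and Kontorovich [6, Section 4] for support vector machines, which averages over the held-out subsets of one fixed size in an enlarged sample. Here the sample is not enlarged, and subsets of all sizes are summed by the binomial theorem.

Sections 2 and 3 together prove the Proposition. Section 4, which is not needed for that purpose, lowers the upper constant to $d-1$. Thus the limit, whose existence was left open in [9], does exist. We have not found this result in the literature. Section 4 repairs a random sample with small auxiliary nets, an idea that goes back to Chazelle and Friedman [4]. Repairing one missed range at a time is the procedure studied by Mustafa [10].

## 2. A Lower Bound from Small Intersections

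In this section we prove the first inequality of the Proposition with the larger constant $d-1$.

**Theorem 2.1.** *Let $d\ge2$, and let ε be sufficiently small in terms of $d$. There is a finite range space of VC-dimension at most $d$ in which every ε-net has more than*

$$t=\left\lfloor \frac{(d-1)L-(2d+3)\log L}{\varepsilon}\right\rfloor$$

*points.*

*Proof.* Put

$$n=\lfloor L^2/\varepsilon\rfloor,\qquad k=\lfloor L^2\rfloor+1,\qquad m=\left\lfloor \frac12\Big(\frac{n}{2k^2}\Big)^{d}\right\rfloor .$$

From an $n$-element set $X$, draw $m$ subsets of size $k$, one after another, uniformly and independently. *Keep* a set if it shares fewer than $d$ points with each set drawn before it. The kept sets are the ranges. As $k>\varepsilon n$, an ε-net must meet all of them.

No set $A$ of $d+1$ points is shattered. Otherwise one range would contain $A$, another would contain exactly $d$ points of $A$, and these two ranges would share $d$ points.

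Fix a $t$-element set $T\subseteq X$, and consider one draw, given all the earlier ones. The new set misses $T$ with probability

$$q=\binom{n-t}{k}\Big/\binom nk .$$

Given that it misses $T$, it is a uniform $k$-subset of the remaining $n-t\ge n/2$ points, so it contains any prescribed $d$ points with probability at most $(2k/n)^d$. The earlier sets have at most $mk^d$ subsets of size $d$ in all. Hence the new set is thrown away with conditional probability at most $mk^d(2k/n)^d\le 1/2$.

Each draw therefore yields a range missing $T$ with probability at least $q/2$, whatever happened before. The probability that some $t$-element set meets all ranges is thus at most

$$2^n(1-q/2)^m\le 2^ne^{-mq/2},$$

which is less than 1 if $mq\ge 2n$.

It remains to check this inequality. With $u=(t+k)/n=O(1/L)$, we have $ku=\varepsilon t+o(1)$ and $ku^2=O(1)$. Hence

$$q\ge(1-u)^k=e^{-\varepsilon t+O(1)}=\Omega(\varepsilon^{d-1}L^{2d+3}).$$

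Since $m=\Omega(\varepsilon^{-d}L^{-2d})$, we get $mq=\Omega(L^3/\varepsilon)$, which exceeds $2n$ for small ε. □

If dimension exactly $d$ is wanted, add all subsets of one $d$-element set $D$ as ranges. The second paragraph of the proof still applies, using a $d$-element subset of $A$ other than $D$.

## 3. An Upper Bound from a Single Sample

In this section we prove the last inequality of the Proposition. Call a range *heavy* if its measure is at least ε. A *sample of size $t$* is a sequence $x_1,\dots,x_t$ of independent points with distribution $\mu$.

**Theorem 3.1.** *Let $(X,R)$ have VC-dimension at most $d$, where $d\ge1$, and let $\mu$ be any probability measure on $X$. If ε is sufficiently small in terms of $d$, then a sample of size*

$$t=\left\lceil \frac d\varepsilon\,(L+\log L+3)\right\rceil$$

*meets every heavy range with probability at least $1-e^{-d}$.*

The corresponding statement in [9] has $2\log L$ in place of $\log L$. Our only tool is the classical counting lemma of [16], [17], and [18]. For completeness we include its well-known proof, in the form due to Pajor [15].

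**Lemma** (Sauer, Shelah, Vapnik–Chervonenkis). *If the VC-dimension is at most $d$ and $t\ge d$, then the ranges have at most $(et/d)^d$ different intersections with any set of at most $t$ points.*

*Proof.* We show by induction that a finite family $F$ shatters at least $|F|$ sets. This is clear for $|F|\le1$. Otherwise choose a point $x$ lying in some but not all members, and split $F$ into the members that contain $x$ and those that do not. Neither part shatters a set containing $x$. A set shattered by either part is shattered by $F$, and if both parts shatter $A$, then $F$ also shatters $A\cup\{x\}$. So $F$ shatters at least as many sets as the two counts added together, which completes the induction.

The number of intersections is therefore at most $\sum_{i\le d}\binom ti\le (t/d)^d(1+d/t)^t\le(et/d)^d$. □

Theorem 3.1 follows from the next inequality, which holds for all $0<\varepsilon<1$.

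**Theorem 3.2.** *In a range space of VC-dimension at most $d$, let $p$ be the probability that a sample of size $t\ge d$ misses some heavy range. Then*

$$p\,(1+\varepsilon)^t\le (et/d)^d .$$

*Proof.* For $I\subseteq\{1,\dots,t\}$, let $A_I$ be the event that $\{i: x_i\in r\}=I$ for some heavy range $r$. By the Lemma, at most $(et/d)^d$ of these events occur at once, so

$$\sum_I \operatorname{Prob}(A_I)\le (et/d)^d. \tag{1}$$

Fix $I$, and reveal first the points $x_j$ with $j\notin I$. With probability at least $p$ they miss some heavy range, since they do so whenever the whole sample does. In that case fix such a range $r$. The remaining $|I|$ points all fall into $r$ with probability at least $\varepsilon^{|I|}$, and then $A_I$ occurs. Hence $\operatorname{Prob}(A_I)\ge p\,\varepsilon^{|I|}$, and the left side of (1) is at least

$$p\sum_I\varepsilon^{|I|}=p\,(1+\varepsilon)^t. \qquad\square$$

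*Proof of Theorem 3.1.* Since $\varepsilon^2t\to0$, we have $(1+\varepsilon)^t\sim e^{\varepsilon t}\sim(e^3L/\varepsilon)^d$. Also $(et/d)^d\sim(eL/\varepsilon)^d$. Thus $p\le(1+o(1))e^{-2d}$, which is less than $e^{-d}$ for small ε. □

The proof of the Proposition is now complete.

## 4. The Exact Constant for Dimensions ≥ 2

In this section we show that the constant $d-1$ of Theorem 2.1 is best possible. We take a smaller sample and add points for the ranges it misses. If many nearly disjoint ranges were missed, each would contribute separately to $\operatorname{Prob}(A_I)$, and (1) limits this.

**Theorem 4.1.** *Let $(X,R)$ have VC-dimension at most $d$, where $d\ge2$, and let $\mu$ be any probability measure on $X$. If ε is sufficiently small in terms of $d$, then some set of at most*

$$\frac{(d-1)L+(2d+3)\log L}{\varepsilon}$$

*points meets every heavy range.*

*Proof.* Put

$$\delta=\frac1L,\qquad m=\left\lfloor\frac1{\varepsilon L}\right\rfloor,\qquad t=\left\lceil\frac{(d-1)L+(d+2)\log L}{\varepsilon}\right\rceil .$$

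Call a sequence $r_1,\dots,r_m$ of heavy ranges *sparse* if $\mu(r_i\cap r_j)\le\delta\mu(r_i)$ whenever $i<j$. Let $p$ now denote the probability that a sample of size $t$ misses all members of some sparse sequence. We prove two claims:

(i) *For small ε, we have $p<1$.*

(ii) *A set that meets at least one member of every sparse sequence can be extended, by at most $(d+o(1))(\log L)/\varepsilon$ points, to a set meeting every heavy range.*

Together they give a set of size at most $t+(d+o(1))(\log L)/\varepsilon$, which is within the stated bound.

*Proof of (i).* Define $A_I$ as in Section 3. Fix $I$, write $k=|I|$, and reveal the points $x_j$ with $j\notin I$. With probability at least $p$ they miss all members of a sparse sequence. In that case fix one, say $r_1,\dots,r_m$. The event $A_I$ occurs if some $r_i$ contains all the remaining $k$ points. By the first two terms of inclusion–exclusion, this has probability at least

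$$\sum_i\Big(\mu(r_i)^k-\sum_{j>i}\mu(r_i\cap r_j)^k\Big)\ \ge\ (1-m\delta^k)\sum_i\mu(r_i)^k .$$

Therefore

$$\operatorname{Prob}(A_I)\ge p\,m\,\varepsilon^k(1-m\delta^k),$$

an inequality that is trivial when $1-m\delta^k<0$. Summing over $I$ and using (1), we obtain

$$p\,m\,\big[(1+\varepsilon)^t-m(1+\delta\varepsilon)^t\big]\le(et/d)^d=O(\varepsilon^{-d}L^d).$$

The first term in the brackets is asymptotic to $\varepsilon^{1-d}L^{d+2}$. The second is at most $me^{\delta\varepsilon t}=O(m)=o(1/\varepsilon)$, which is negligible because $d\ge2$. The coefficient of $p$ is thus asymptotic to $\varepsilon^{-d}L^{d+1}$, and $p=O(1/L)$.

*Proof of (ii).* Start with the given set and proceed in rounds. In round $i$, choose a heavy range $r_i$ missed by the current set, stopping if there is none. Add a δ-net for the conditional measure $\mu(\,\cdot\mid r_i)$. By Theorem 3.1, applied with δ in place of ε, this takes at most $(d+o(1))L\log L$ points.

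A range $r_j$ chosen in a later round misses this net, so $\mu(r_i\cap r_j)\le\delta\mu(r_i)$. If $m$ ranges were chosen, they would form a sparse sequence missed entirely by the original set, contrary to assumption. So fewer than $m$ nets are added, with at most $(d+o(1))(\log L)/\varepsilon$ points in all. □

Theorems 2.1 and 4.1 combine to give the limit stated in the abstract, with an error term.

**Corollary 4.2.** *For every $d\ge2$ and all sufficiently small ε,*

$$\left|\,f_d(\varepsilon)-\frac{d-1}{\varepsilon}\log\frac1\varepsilon\,\right|\le\frac{2d+3}{\varepsilon}\log\log\frac1\varepsilon .$$

## References

1. N. Alon, A non-linear lower bound for planar epsilon-nets, *Discrete & Computational Geometry* **47**, 2012, 235–244.
2. P. Auer and R. Ortner, A new PAC bound for intersection-closed concept classes, *Machine Learning* **66**, 2007, 151–163.
3. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *Journal of the Association for Computing Machinery* **36**, 1989, 929–965.
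4. B. Chazelle and J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica* **10**, 1990, 229–249.
5. P. Erdős and L. Lovász, Problems and results on 3-chromatic hypergraphs and some related questions, in *Infinite and Finite Sets*, North-Holland, Amsterdam, 1975, 609–627.
6. S. Hanneke and A. Kontorovich, Sharp margin-based generalization bounds for realizable SVM, arXiv:2609.17845, 2026.
7. D. Haussler and E. Welzl, ε-Nets and simplex range queries, *Discrete & Computational Geometry* **2**, 1987, 127–151.
8. I. Hoshen and W. Samotij, Optimal lower bounds for epsilon-nets for lines in the plane, arXiv:2608.11457, 2026.
9. J. Komlós, J. Pach, and G. Woeginger, Almost tight bounds for ε-nets, *Discrete & Computational Geometry* **7**, 1992, 163–173.
10. N. H. Mustafa, Computing optimal epsilon-nets is as easy as finding an unhit set, *Proceedings of the 46th International Colloquium on Automata, Languages, and Programming*, 2019, Article 87.
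11. N. H. Mustafa and K. Varadarajan, Epsilon-approximations and epsilon-nets, arXiv:1702.03676, 2017.
12. J. Pach and P. K. Agarwal, *Combinatorial Geometry*, Wiley, New York, 1995.
13. J. Pach and G. Tardos, Tight lower bounds for the size of epsilon-nets, *Journal of the American Mathematical Society* **26**, 2013, 645–658.
14. J. Pach and G. Woeginger, Some new bounds for epsilon-nets, *Proceedings of the 6th Annual Symposium on Computational Geometry*, 1990, 10–15.
15. A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.
16. N. Sauer, On the density of families of sets, *Journal of Combinatorial Theory, Series A* **13**, 1972, 145–147.
17. S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, *Pacific Journal of Mathematics* **41**, 1972, 247–261.
18. V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and Its Applications* **16**, 1971, 264–280.
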